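\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\theoremstyle{definition}
\newtheorem{example}{\textbf{Example}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{When Aliasing Helps: Capacity of Sampled Gaussian Broadcast and Multiple-Access Channels\\ to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single receiver that samples a known channel below the Nyquist rate does best by suppressing aliasing. We study what happens when several users share the channel. The channels are Gaussian, linear, time-invariant and known to all terminals, and the samplers are arbitrary nonadaptive linear systems. For the broadcast channel with any number of users and antennas, we give a single-letter convex region that matches the sampled capacity region to within a factor $e$ in power, and to within one nat per complex sample for each user. It is achieved by filtering and random modulation. For single-antenna terminals we obtain two exact results: the sum capacity for arbitrary frequency responses, and the entire capacity region when the users' signal-to-noise ratio spectra are proportional. For the single-antenna multiple-access channel we find the sum capacity exactly, and the region to within two bits per complex sample for each user. With single antennas, alias suppression is optimal for the sum rate in both directions, but not for the capacity region. It can cost an unbounded factor in power with two receivers, and it can be strictly suboptimal with three receivers even when all channels are flat.
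\end{abstract}

\section{Introduction}

Chen, Eldar and Goldsmith \cite{CEG} asked how much information a Gaussian channel can carry when its output is sampled below the Nyquist rate, and which sampler should be used. For one user they found a simple principle: keep the frequencies with the highest signal-to-noise ratio (SNR), and let nothing alias onto them. The design of samplers for multiuser channels is the last problem they left open.

A basic instance is a wideband base station serving handsets with slow analog-to-digital converters. The sampler of each handset determines both the signal it collects and the interference it sees. All samplers must therefore be optimized together, over a nonconvex family whose dimension grows with the block length. This paper addresses two questions: (1) which rate vectors can be achieved under given sampling rates; (2) whether it is still optimal to suppress aliasing.

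\subsection{Related Work}

The results of \cite{CEG} for filter banks and modulation banks were extended in \cite{CGE14} to right-invertible time-preserving samplers. Alias suppression remains optimal there, as it does for the compression of sampled Gaussian sources \cite{KGEW}. Random modulation \cite{ME} was shown in \cite{CGE17} to be nearly minimax when the sampler does not know which subbands are active. These capacity results concern one user, and aliasing is useful in them only when the channel is uncertain. We know of no earlier characterization, exact or approximate, of broadcast or multiple-access capacity regions over all sub-Nyquist samplers.

Without a sampling constraint, the capacity regions are known for frequency-selective multiple-access channels \cite{CV}, for frequency-selective broadcast channels \cite{Tse,GE}, and for vector channels \cite{YRBC,VJG,WSS}. We use the vector results to evaluate a fixed set of samplers. The allocation of noise levels in Section~\ref{sec:prop} adapts the marginal utility method of Tse \cite{Tse}.

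Sampling constraints become rank constraints, which also arise in the design of spreading sequences. Sum-rate optimal sequences are known for white noise \cite{RM,VA99} and for colored noise common to all users \cite{VA02}; see \cite{Guess} for individual rate targets. Those works rely on majorization, which does not apply directly when the users have different frequency responses. The random matrix limit in our inner bound is known \cite{VS,HLN,CDS}, and we include a short proof of the version we need. A loss of a factor $e$ per dimension also occurs in relaxations of determinant maximization \cite{NS}.

\subsection{Contribution}

We consider linear time-invariant Gaussian channels that are known to all terminals, and we optimize over all nonadaptive linear samplers of the given rates.
\begin{itemize}
\item \textbf{General broadcast channels.} We determine the capacity region to within a factor $e$ in power (about $4.34$ dB). The factor does not depend on the number of users, the numbers of antennas, the frequency responses, the sampling rates or the SNR (Theorem~\ref{thm:main}).
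\item \textbf{Sum capacity.} For single-antenna broadcast channels with arbitrary frequency responses, we prove that alias-free frequency division achieves the sum capacity (Theorem~\ref{thm:sum}). The converse rests on a determinant inequality, which says that no matrix channel beats frequency division among its individual links (Proposition~\ref{prop:det}).
\item \textbf{Proportional SNR spectra.} For single-antenna broadcast channels whose SNR spectra are multiples of one function, we find the entire capacity region as a linear program (Theorem~\ref{thm:prop}).
\item \textbf{Multiple access.} For single-antenna terminals we find the sum capacity of every subset of users. These values determine the region to within two bits per complex sample for each user (Theorem~\ref{thm:mac}).
\end{itemize}
Three examples show that aliasing enlarges these capacity regions, although no terminal is uncertain about any channel.

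\subsection{Organization}

Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:main}--\ref{sec:prop} treat broadcast channels, and Section~\ref{sec:mac} treats multiple access. Each states its results first and then interprets them. Complete proofs are in the appendices, and Table~\ref{tab} lists the notation.

\begin{table}[h]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{ll}
$K$, $\cS$, $[j]$ & number of users, a subset of users, and $\{1,\dots,j\}$\\
$H_k(f)$, $g_k(f)$ & frequency response of user $k$, and $|H_k(f)|^2$ for single antennas\\
$f_k$, $m_k$ & sampling rate of receiver $k$, and its number of samples per block\\
$R(\cS)$, $v^+$ & $\sum_{k\in\cS}R_k$, and the entrywise positive part of $v$\\
$|F|$, $\|\cdot\|_\F$ & Lebesgue measure, and Frobenius (Hilbert--Schmidt) norm\\
$L(B)$ & $\log\det(I+B^*B)$\\
$\psi(\beta)$ & $\beta-1-\log\beta$
\end{tabular}
\end{table}

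\section{Preliminaries: Sampled Multiuser Channels}\label{sec:prelim}

\subsection{Capacity Definition}

Signals are complex baseband, so the factor $1/2$ in the formulas of \cite{CEG} is absent. Logarithms are natural. In the \emph{broadcast channel}, a transmitter with $M$ antennas and power $P>0$ sends independent private messages to $K$ receivers. Receiver $k$ has $N_k$ antennas and analog input
\[
r_k(t)=(h_k*x)(t)+\eta_k(t),
\]
where $\eta_k$ is white Gaussian noise of unit spectral density. Colored noise with a positive definite spectral density is covered by absorbing a whitening filter into $H_k$. We assume that
\[
\|H\|^2:=\sum_{k}\int\|H_k(f)\|_\F^2\dd f<\infty .
\]
The channels need not be bandlimited. All terminals know the channels and the samplers, and they share a clock.

Following \cite{Gal,CEG}, we define capacity through blocks of growing duration $T$. The input is supported on $(0,T]$ and has expected energy at most $PT$. Receiver $k$ has sampling rate $f_k>0$. It chooses in advance $m_k=\lfloor f_kT\rfloor$ functions $\varphi_{kl}\in L^2(\mathbb R;\mathbb C^{N_k})$ and retains only
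\[
y_k[l]=\int\varphi_{kl}(t)^*\,r_k(t)\dd t,\qquad 1\le l\le m_k .
\]
Every sample of finite noise variance from a linear front end has this form. Thus filter banks, modulation banks, irregular sampling times and time-varying preprocessing are all allowed.

For fixed samplers, one block is a finite-dimensional Gaussian broadcast channel. For a weight vector $\mu\ge0$, let $\sigma_T(\mu)$ be the largest value of $\mu\cdot R$ in its capacity region, in nats per block, with the supremum taken over all samplers. The \emph{sampled capacity region} is
\begin{equation}\label{eq:def}
\cC(P)=\{R\ge0:\ \mu\cdot R\le\sigma(\mu)\text{ for all }\mu\ge0\},
\qquad \sigma(\mu)=\lim_{T\to\infty}\frac{\sigma_T(\mu)}{T}.
\end{equation}
Lemma~\ref{lem:reduce} shows that the limit exists. The definition allows time sharing among samplers.

In the \emph{multiple-access channel}, all terminals have one antenna. User $k$ has power $P_k$, and we put $P=\sum_kP_k$. The receiver takes $m=\lfloor f_sT\rfloor$ samples of $\sum_kh_k*x_k+\eta$. The region $\cC_{\rm MAC}$ is defined as in \eqref{eq:def}.

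\subsection{A Matrix Form of the Problem}

We use two known results. The capacity region of the vector channel $y=\sum_kA_kx_k+z$ with unit noise is the union, over admissible input covariances $Q_k$, of the polymatroids
\begin{equation}\label{eq:poly}
R(\cS)\le\log\det\Big(I+\sum_{k\in\cS}A_kQ_kA_k^*\Big),\qquad \cS\subseteq[K];
\end{equation}
see \cite{YRBC}. The capacity region of the broadcast channel $y_k=A_k^*x+z_k$ with energy $PT$ is the union of the same polymatroids over $\sum_k\tr Q_k\le PT$ \cite{VJG,WSS}.

Whenever $\mu$ is given, we number the users so that $\mu_1\ge\dots\ge\mu_K$, and we put $w_j=\mu_j-\mu_{j+1}$ with $\mu_{K+1}=0$. Then $\mu\cdot R=\sum_jw_jR([j])$. The maximum over \eqref{eq:poly} makes the constraints for $[1],\dots,[K]$ tight.

Let $\cH_k$ denote convolution with $h_k$, acting on inputs supported on $(0,T]$. We may take the sampling functions of each receiver to be orthonormal and absorb $Q_k^{1/2}$ into them. This gives, for the broadcast channel,
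\begin{equation}\label{eq:bc}
\sigma_T(\mu)=\sup\sum_{j}w_j\,L\big([\cH_1^*U_1,\dots,\cH_j^*U_j]\big).
\end{equation}
Here $U_k$ is any array of $m_k$ columns in $L^2(\mathbb R;\mathbb C^{N_k})$, subject to $\sum_k\|U_k\|_\F^2\le PT$. Its columns can serve as the sampling functions. For multiple access,
\begin{equation}\label{eq:mac}
\sigma_T(\mu)=\sup\sum_{j}w_j\,L\big(V[\cH_1U_1,\dots,\cH_jU_j]\big),
\end{equation}
where the sampler $V$ has $m$ orthonormal rows, $U_kU_k^*$ is the covariance of user $k$, and $\|U_k\|_\F^2\le P_kT$.

Call $H$ a \emph{step channel} if, for some $T_0$, it is constant on each interval $[l/T_0,(l+1)/T_0)$ and vanishes outside a band formed by finitely many of these intervals. For multiple access we take the band to have width at least $f_s$. When $T$ is a multiple of $T_0$, let $D_k$ be the block-diagonal matrix with blocks $H_k(i/T)$, one for each frequency $i/T$ in the band. The \emph{tone model} is \eqref{eq:bc} or \eqref{eq:mac} with $D_k$ in place of $\cH_k$. We denote its value by $\tau_T(\mu)$, and we call $[i/T,(i+1)/T)$ the $i$th \emph{cell}.

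\subsection{Sampling Mechanisms}

Two families of samplers play a special role.

\subsubsection{Alias-free sampling}
With single antennas, receiver $k$ may keep a frequency set $F_k$ with $|F_k|\le f_k$ and discard the rest, as the optimal samplers of \cite{CEG,CGE14} do. The result is a family of parallel scalar channels. By \eqref{eq:poly}, its best weighted sum rate is
\begin{equation}\label{eq:af}
\sigma^{\rm af}(\mu)=\sup\sum_jw_j\int\log\Big(1+\sum_{k\le j}g_k(f)p_k(f)\Big)\dd f ,
\end{equation}
where $p_k\ge0$ is supported on $F_k$ and $\sum_k\int p_k\le P$. The sets may overlap, so superposition coding is included. For multiple access, all $p_k$ are supported on one set of measure at most $f_s$, and $\int p_k\le P_k$.

\subsubsection{Filtering and random modulation}
Let $e_i(t)=T^{-1/2}\exp(2\pi\mathrm j\,it/T)$ on $(0,T]$ be the $i$th tone. Given positive semidefinite matrices $Q_k(f)$ supported on a bounded band, take
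\[
\varphi_{kl}=\sum_iQ_k(i/T)^{1/2}\zeta_{kli}\,e_i ,
\]
where the $\zeta_{kli}$ are independent standard complex Gaussian vectors. This is the block form of a prefilter $Q_k^{1/2}$ followed by a bank of random periodic modulators and integrators.

\begin{lem}\label{lem:reduce}
For both the broadcast and the multiple-access channel, the limit in \eqref{eq:def} exists, and it is a $\mu_1\sqrt P$-Lipschitz function of $H$ in the norm $\|H\|$. For a step channel,
\[
\sigma(\mu)=\lim_T\tau_T(\mu)/T=\sup_T\tau_T(\mu)/T,
\]
where $T$ runs over the multiples of $T_0$. With single antennas, $\sigma^{\rm af}\le\sigma$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:reduce}.\end{IEEEproof}

\section{General Broadcast Channels}\label{sec:main}

\subsection{Main Results}

Let $Q=(Q_k(f))$ be measurable positive semidefinite $N_k\times N_k$ matrix functions. For $\cS\subseteq[K]$ define
\begin{equation}\label{eq:J}
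J_\cS(Q)=\inf_{\beta\in(0,1]^\cS}\Big\{\int\log\det\Big(I+\sum_{k\in\cS}\beta_kH_k^*Q_kH_k\Big)\dd f+\sum_{k\in\cS}f_k\,\psi(\beta_k)\Big\}.
\end{equation}
Let $\cJ(P)$ be the closure of the set of $R\ge0$ for which some $Q$ satisfies
\[
\sum_k\int\tr Q_k(f)\dd f\le P\qquad\text{and}\qquad R(\cS)\le J_\cS(Q)\ \text{ for all }\cS .
\]
Each $J_\cS$ is concave in $Q$, so $\cJ(P)$ is convex.

\begin{theorem}\label{thm:main}
For every broadcast channel with $\|H\|<\infty$, and all sampling rates and powers,
\[
\cJ(P)\subseteq\cC(P)\subseteq\cJ(eP).
\]
Moreover, if $R\in\cC(P)$, then $\big((R_k-f_k)^+\big)_k\in\cJ(P)$. Every weighted sum rate in $\cJ(P)$ can be approached by filtering and random modulation.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

At $\beta_k=1$, the expression in \eqref{eq:J} is the rate bound without sampling. The sampling constraint thus enters through one scalar per user, which attenuates that user's channel at the price $f_k\psi(\beta_k)$.

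\subsection{Proof Sketch}

\subsubsection{Converse}
Receiver $k$ sees only $f_k$ dimensions per second. Reducing its power gain by a factor $d_k$ therefore costs at most $f_k\log(1/d_k)$ in any sum rate. After this attenuation we remove the sampling constraints, and the frequencies decouple. The choice $d_k=\beta_ke^{1-\beta_k}$ makes the cost equal to $f_k\psi(\beta_k)$, and it satisfies $d_k\le e\beta_k$.

\subsubsection{Achievability}
Under random modulation, the matrices in \eqref{eq:bc} have independent Gaussian columns. Their normalized log-determinants have means given asymptotically by \eqref{eq:J}. One ensemble serves every subset $\cS$ at once.

\subsection{Discussion and Example}

The constants in Theorem~\ref{thm:main} cannot be improved for the region $\cJ$. Take one user with $H_1=1$ on a band of width $f_1$ and zero elsewhere. The capacity is $f_1\log(1+P/f_1)$, while the largest rate in $\cJ(P)$ is
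\[
f_1\inf_{\beta}\big\{\log(P/f_1+1/\beta)+\beta-1\big\}=f_1\log\frac{P}{ef_1}+o(1)\qquad(P\to\infty).
\]
Alias-free sampling admits no constant-factor power guarantee at all.

\begin{example}\label{ex:two}
Take two single-antenna receivers with $f_1=f_2=1$ and two adjacent bands of unit width. For $\rho\ge1$, let the gains on the two bands be
\[
g_1=(\rho^2,\rho),\qquad g_2=(\rho^2,0).
\]
Let $P=3$ and $\mu=(2,1)$. In the tone model with $T=1$, choose $U_1=(1,1)^{\mathsf T}$ and $U_2=(1,0)^{\mathsf T}$. Thus receiver 1 folds the two bands onto each other. The two terms in \eqref{eq:bc} are at least $2\log\rho$ and $3\log\rho$, so $\sigma(\mu)\ge5\log\rho$.

Now allow alias-free sampling with any power $P'$. Suppose that $F_1$ has measures $\theta_1$ and $\theta_2$ in the two bands, where $\theta_1+\theta_2\le1$. By Jensen's inequality, the two integrals in \eqref{eq:af} are at most
\[
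(2\theta_1+\theta_2)\log\rho+\log(1+P')\qquad\text{and}\qquad(2+\theta_2)\log\rho+2\log(1+P').
\]
Hence $\sigma^{\rm af}(\mu)\le4\log\rho+3\log(1+P')$. To match what aliasing achieves with power $3$, alias-free sampling needs $P'\ge\rho^{1/3}-1$.
\end{example}

The folded sampler gives the transmitter two paths to receiver 1. It can use the strong band, and it can also reach receiver 1 through the weak band without disturbing receiver 2. An alias-free sampler must divide its samples between these two uses.

\section{Sum Capacity with Single Antennas}\label{sec:sum}

\subsection{Main Results}

When all users have equal weight, the gain from aliasing disappears.

\begin{theorem}\label{thm:sum}
For a single-antenna broadcast channel with integrable gains $g_1,\dots,g_K$,
\begin{equation}\label{eq:sum}
\max_{R\in\cC(P)}\sum_kR_k=\sup\sum_k\int_{F_k}\log\big(1+g_k(f)p(f)\big)\dd f .
\end{equation}
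The supremum is over pairwise disjoint sets $F_k$ with $|F_k|\le f_k$, and over $p\ge0$ with $\int p\le P$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sum}.\end{IEEEproof}

For $K=1$ this is water-filling over the best frequency set of measure $f_1$, as in \cite{CGE14}. For general $K$ the converse follows from a matrix inequality.

\begin{prop}\label{prop:det}
Every complex matrix $B=(B_{ic})$ satisfies
\begin{equation}\label{eq:det}
\log\det(I+B^*B)\le\max_{\theta}\sum_{i,c}\theta_{ic}\log\Big(1+\frac{|B_{ic}|^2}{\theta_{ic}}\Big).
\end{equation}
The maximum is over nonnegative matrices $\theta$ whose row and column sums are at most one. Terms with $\theta_{ic}=0$ are zero.
\end{prop}

The right side is the rate of a system that gives the link from input $c$ to output $i$ a fraction $\theta_{ic}$ of the band, with no input or output used twice at any frequency. Equality holds for diagonal matrices and for multiples of unitary matrices.

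\subsection{Proof Sketch}

The Lagrange dual of \eqref{eq:det} assigns a price to each row and each column. We regard these prices as two diagonal matrices and extend the dual objective to all positive definite matrices bounded by $I$. An integral formula for the Lambert function shows that the extension is midpoint convex with respect to the matrix geometric mean. We can then symmetrize the prices until they are diagonal in the singular bases of $B$. In those bases the inequality is scalar.

\section{Proportional SNR Spectra}\label{sec:prop}

\subsection{Main Results}

Suppose that all terminals have one antenna and that $g_k=c_kg$, with $c_k>0$ and $g$ integrable. This covers flat channels with arbitrary path losses and a common noise spectrum. For $z>0$ let
\[
W(z)=\big|\{f:\ zg(f)\ge1\}\big|
\]
be the bandwidth on which the noise floor $1/g$ is at most $z$.

\begin{theorem}\label{thm:prop}
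Under these assumptions, $\cC(P)$ is the closure of the set of vectors
\[
R_k=\int_0^\infty x_k(z)\,\frac{\mathrm dz}{z},\qquad k\in[K],
\]
where the measurable functions $x_k$ satisfy
\begin{equation}\label{eq:lp}
0\le x_k(z)\le f_k,\qquad\sum_kx_k(z)\le W(z),\qquad\sum_k\frac1{c_k}\int_0^\infty x_k(z)\dd z\le P .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:prop}.\end{IEEEproof}

In the water-filling picture, the vessel has width $W(z)$ at height $z$. User $k$ may take any part of each horizontal layer, up to width $f_k$.

\subsection{Optimal Allocation and Example}

For weights $\mu$ and a power price $\lambda>0$, the utility of level $z$ to user $k$ is
\begin{equation}\label{eq:util}
u_k(z)=\frac{\mu_k}{z}-\frac{\lambda}{c_k}.
\end{equation}
At each level, users of positive utility are served in decreasing order of utility, each up to its cap $f_k$, until $W(z)$ is exhausted. A user may be served at low levels, displaced at intermediate levels, and served again at high levels. Aliasing lets the same samples be used for both ranges.

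\begin{example}\label{ex:flat}
Let $g=1$ on a band of width $2$ and zero elsewhere. Take three receivers with
\[
f_k=1,\qquad c=(6,10,60),\qquad P=71/15,\qquad\mu=(3,2,1).
\]
With $\lambda=1$, the rule above gives
\[
x_1=\mathbf 1_{(1,15)},\qquad x_2=\mathbf 1_{(1,12)}+\mathbf 1_{(15,20)},\qquad x_3=\mathbf 1_{(12,60)}.
\]
This uses power $14/6+16/10+48/60=P$. Hence $R=(\log15,\log16,\log5)$ maximizes $\mu\cdot R$.

Alias-free sampling falls strictly short. In \eqref{eq:af}, each frequency $f$ gives user $k$ one interval of levels, from $1+\sum_{l<k}c_lp_l(f)$ to $1+\sum_{l\le k}c_lp_l(f)$. Let $\tilde x_k(z)$ be the measure of the frequencies whose interval contains $z$. Then $\tilde x$ satisfies \eqref{eq:lp} almost everywhere and has the same weighted sum rate. Since intervals are connected and $|F_2|\le1$,
\[
\tilde x_2(z)-\tilde x_2(z')+\tilde x_2(z'')\le1\qquad\text{for }z<z'<z''.
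\]
For almost every $z$, the vector $x(z)$ is the unique maximizer of $\sum_ku_k(z)x_k(z)$ under the first two constraints in \eqref{eq:lp}. Any optimizing sequence therefore has a subsequence converging to $x$ almost everywhere. But $x_2$ makes the left side equal to $2$ on a set of triples of positive measure. Thus $\sigma^{\rm af}(\mu)<\sigma(\mu)$.
\end{example}

\section{Multiple-Access Channels}\label{sec:mac}

\subsection{Main Results}

For $\cS\subseteq[K]$ define
\[
\Gamma(\cS)=\sup\sum_{k\in\cS}\int_{F_k}\log\big(1+g_k(f)p_k(f)\big)\dd f ,
\]
where the $F_k$ are pairwise disjoint, $\sum_{k\in\cS}|F_k|\le f_s$, $p_k\ge0$ and $\int p_k\le P_k$.

\begin{theorem}\label{thm:mac}
For a single-antenna multiple-access channel with integrable gains,
\[
\max_{R\in\cC_{\rm MAC}}R(\cS)=\Gamma(\cS)\qquad\text{for every }\cS .
\]
If $R\ge0$ satisfies $R(\cS)\le\Gamma(\cS)$ for all $\cS$, then $\big((R_k-2f_s\log2)^+\big)_k\in\cC_{\rm MAC}$.
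\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mac}.\end{IEEEproof}

\subsection{Discussion and Example}

Each subset of users prefers an alias-free sampler, but different subsets prefer different ones. The proof adds these samplers together with random phases. The resulting aliasing can be worth a large factor.

\begin{example}
Give user $k$ its own band of unit width, with gain $\rho^{a_k}$, where $0=a_0<a_1<\dots<a_K$. Let $f_s=P_k=1$ and $\mu_k=1/a_k$. An alias-free receiver divides its samples among the bands, so $\sigma^{\rm af}(\mu)\le\log\rho+O(1)$ as $\rho\to\infty$. The folding sampler $V=K^{-1/2}(1,\dots,1)$ with successive decoding gives $R_k=(a_k-a_{k-1})\log\rho+O(1)$. Therefore
\[
\liminf_{\rho\to\infty}\frac{\sigma(\mu)}{\sigma^{\rm af}(\mu)}\ge\sum_k\Big(1-\frac{a_{k-1}}{a_k}\Big),
\]
which can be arbitrarily close to $K$.
\end{example}

\section{Conclusions and Future Work}

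For known single-antenna broadcast and multiple-access channels, the alias-suppression principle of \cite{CEG} extends to the sum rate and fails for the capacity region. Filtering and random modulation, usually motivated by ignorance of the spectrum, come within a factor $e$ in power of the best linear samplers for every known Gaussian broadcast channel.

We have not found the exact region for arbitrary frequency responses, even with two users, nor the exact sum capacity with several transmit antennas. Our constructions use long blocks, and we have not bounded the number of analog branches they need. Networks with relays or cooperating receivers also remain to be studied.

\appendices

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

\subsection{Continuity}

The differential of $L$ at $B$ is $2\operatorname{Re}\tr\big((I+B^*B)^{-1}B^*\,\mathrm dB\big)$. Since $2s/(1+s^2)\le1$ for every singular value $s$, the function $L$ is $1$-Lipschitz in the nuclear norm. The nuclear norm of a product is at most the product of the Frobenius norms. Hence, for fixed $U_k$ and $V$, changing each $\cH_k$ by $E_k$ changes the objective in \eqref{eq:bc} or \eqref{eq:mac} by at most
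\begin{equation}\label{eq:lip}
\mu_1\sum_k\|E_k\|_\F\|U_k\|_\F\le\mu_1\sqrt{PT}\,\Big(\sum_k\|E_k\|_\F^2\Big)^{1/2}.
\end{equation}
Since $\sum_k\|\cH_k\|_\F^2=T\|H\|^2$, the function $\sigma_T(\mu)/T$ is $\mu_1\sqrt P$-Lipschitz in $H$, uniformly in $T$. Step channels are dense, so it suffices to prove convergence for them.

The same estimate applies at each frequency. It shows that $J_\cS(Q)$, $\Gamma(\cS)$ and the right side of \eqref{eq:sum} are $\sqrt P$-Lipschitz in $H$, and that $\sigma^{\rm af}(\mu)$ is $\mu_1\sqrt P$-Lipschitz.

\subsection{Step Channels}

The tones $e_i$ form an orthonormal basis of $L^2(0,T]$. Regard $D_k$ as the operator that maps $v\,e_i$ to $H_k(i/T)v\,e_i$. There is an absolute constant $C$ such that, for every $u$ in the $i$th cell,
\[
|\hat e_i(f)|^2=T\operatorname{sinc}^2(Tf-i)\le\frac{CT}{1+T^2(f-u)^2}.
\]
Also $H(u)=H(i/T)$ on that cell. Averaging over $u$ gives
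\[
\sum_k\|\cH_k-D_k\|_\F^2=\sum_{k,i}\int\|H_k(f)-H_k(i/T)\|_\F^2\,|\hat e_i(f)|^2\dd f
\le CT\int\frac{\|H(\cdot+v/T)-H\|^2}{1+v^2}\dd v .
\]
The right side is $o(T)$ by dominated convergence. So \eqref{eq:lip} gives $\sigma_T=\tau_T+o(T)$. Here we use that components outside the tones of the band play no role for $D_k$. In \eqref{eq:mac}, the restriction of $V$ to those tones is a contraction, and it does no better than a matrix with $m$ orthonormal rows.

The tone model for $T+T'$ is the direct sum of those for $T$ and $T'$, and $\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor a+b\rfloor$. Thus $\tau_{T+T'}\ge\tau_T+\tau_{T'}$. By Fekete's lemma, $\tau_T/T$ converges to its supremum, which is finite by \eqref{eq:lip}. Since $\sigma_T$ is nondecreasing in $T$, the limit in \eqref{eq:def} exists over all real $T$.

By continuity it suffices to prove $\sigma^{\rm af}\le\sigma$ for step channels. The steps and the sets $F_k$ partition the band into finitely many atoms. By Jensen's inequality we may take each $p_k$ constant on each atom. Allot $\lfloor T|A|\rfloor$ tones of the appropriate step to each atom $A$. Let each receiver sample the tones allotted to its frequency set, with the powers $p_k$. This is feasible in the tone model, and its normalized value tends to the objective in \eqref{eq:af}. \hfill\IEEEQED

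\smallskip
We also record an elementary fact. Let $\mathcal R\subset\mathbb R_+^K$ be compact, convex and closed under decreasing coordinates, with support function $h$. Then
\begin{equation}\label{eq:plus}
\mu\cdot v\le h(\mu)\ \text{ for all }\mu\ge0\qquad\Longrightarrow\qquad v^+\in\mathcal R .
\end{equation}
To see this, apply the hypothesis after setting $\mu_k=0$ wherever $v_k<0$. This gives $\mu\cdot v^+\le h(\mu)$ for all $\mu\ge0$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The quantity $J_\cS(Q)$ is nondecreasing in $\cS$ and $\sqrt P$-Lipschitz in $H$. So if $R\in\cJ(P)$ for the channel $H$, then $(R-\sqrt P\|H-H'\|\mathbf 1)^+\in\cJ(P)$ for the channel $H'$. The support function of $\cJ(P)$ is therefore continuous in $H$. By Lemma~\ref{lem:reduce}, it suffices to compare support functions for step channels in the tone model. Write $B_\cS=[D_k^*U_k]_{k\in\cS}$.

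\subsection{Converse}

Fix feasible $U_k$. The objective in the tone model equals $T\mu\cdot R$ for some $R\ge0$ with $TR(\cS)\le L(B_\cS)$ for all $\cS$. On the $i$th cell, let $Q_k(f)$ be the $i$th diagonal block of $U_kU_k^*$. Then $\sum_k\int\tr Q_k\le P$.

Let $d_k\in(0,1]$ and $\Delta=\bigoplus_{k\in\cS}d_kI_{m_k}$. Since $I\preceq\Delta^{-1}$,
\[
\det(I+B_\cS^*B_\cS)\le\det(\Delta^{-1}+B_\cS^*B_\cS)=\frac{\det(I+B_\cS\Delta B_\cS^*)}{\det\Delta}.
\]
Fischer's inequality bounds the last numerator by the product of the determinants of its diagonal blocks. Hence
\[
R(\cS)\le\int\log\det\Big(I+\sum_{k\in\cS}d_kH_k^*Q_kH_k\Big)\dd f+\sum_{k\in\cS}f_k\log\frac1{d_k}.
\]
Given $\beta\in(0,1]^\cS$, first take $d_k=\beta_ke^{1-\beta_k}$. Then $d_k\le\min(1,e\beta_k)$ and $\log(1/d_k)=\psi(\beta_k)$. So $R(\cS)\le J_\cS(eQ)$, and $R\in\cJ(eP)$.

Next take $d_k=\beta_k$ and use $\log(1/\beta_k)\le\psi(\beta_k)+1$. This gives $\sum_{k\in\cS}(R_k-f_k)\le J_\cS(Q)$ for all $\cS$. By monotonicity in $\cS$, we get $((R_k-f_k)^+)_k\in\cJ(P)$. Taking suprema over $U_k$ and $T$, and applying \eqref{eq:plus}, proves both outer bounds.

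\subsection{A Random Matrix Estimate}

The following is a form of the deterministic equivalents in \cite{HLN,CDS}.

\begin{lem}\label{lem:rmt}
Let $B$ have $O(T)$ rows and $O(T)$ independent columns $b_c\sim\mathcal{CN}(0,\Theta_c)$, where the operator norms of the $\Theta_c$ are uniformly $O(1/T)$. Put $\beta_c=\E[(I+B^*B)^{-1}]_{cc}$. Then the $\beta_c$ lie in $(0,1]$, are bounded away from zero, and satisfy
\[
\E L(B)=\log\det\Big(I+\sum_c\beta_c\Theta_c\Big)+\sum_c\psi(\beta_c)+O(\sqrt T).
\]
\end{lem}

\begin{IEEEproof}
For $t\in[0,1]$ put
\[
G=(I+tBB^*)^{-1},\qquad\gamma_c=[(I+tB^*B)^{-1}]_{cc}=1-t\,b_c^*Gb_c,\qquad\beta_c(t)=\E\gamma_c .
\]
Each $\beta_c(t)$ is continuously differentiable and nonincreasing, with $\beta_c(0)=1$. Since $\gamma_c\ge1/(1+\|b_c\|^2)$, Jensen's inequality gives $\beta_c(t)\ge1/(1+\tr\Theta_c)$, and $\tr\Theta_c=O(1)$. As a function of $B$, $\gamma_c$ is $1$-Lipschitz in the Frobenius norm. The Gaussian Poincar\'e inequality therefore gives $\E|\gamma_c-\beta_c(t)|=O(T^{-1/2})$. All estimates are uniform in $t$ and $c$.

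The Wirtinger Jacobian of $Gb_c$ with respect to $b_c$ is $\gamma_cG$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[Gb_cb_c^*]=\E[\gamma_cG]\,\Theta_c=\big(\beta_c(t)\,\E G+O(T^{-1/2})\big)\Theta_c ,
\end{equation}
with the error in operator norm. Insert this into $I=G+t\sum_cGb_cb_c^*$. Since the operator norms of the $\Theta_c$ sum to $O(1)$, we obtain
\[
\E G=A+O(T^{-1/2}),\qquad A=\Big(I+t\sum_c\beta_c(t)\Theta_c\Big)^{-1}.
\]
Taking the trace in \eqref{eq:ibp} now gives
\[
\E[b_c^*Gb_c]=\beta_c(t)\tr(A\Theta_c)+O(T^{-1/2}).
\]

Let $\Psi(t,\beta)=\log\det(I+t\sum_c\beta_c\Theta_c)+\sum_c\psi(\beta_c)$. Recall that $1-\beta_c(t)=t\,\E[b_c^*Gb_c]$. At the point $(t,\beta(t))$ we therefore have
\begin{align*}
\frac{\partial\Psi}{\partial\beta_c}&=t\tr(A\Theta_c)-\frac{1-\beta_c(t)}{\beta_c(t)}=O(T^{-1/2}),\\
\frac{\partial\Psi}{\partial t}&=\sum_c\beta_c(t)\tr(A\Theta_c)=\frac{\mathrm d}{\mathrm dt}\E L(\sqrt t\,B)+O(\sqrt T).
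\end{align*}
Integrate the total derivative of $\Psi(t,\beta(t))$ over $[0,1]$. Its initial value is zero, and each $\beta_c(t)$ has total variation at most one. The claim follows.
\end{IEEEproof}

\subsection{Achievability}

Suppose that $Q$ has power at most $P$ and that $R(\cS)\le J_\cS(Q)$ for all $\cS$. Average $Q$ over each step of the channel and set it to zero outside the band. By concavity, no $J_\cS$ decreases. So we may assume that $Q$ is a bounded step function.

Draw the columns of all $U_k$ independently, those of $U_k$ from
\[
\mathcal{CN}\Big(0,\ \frac1{m_k}\bigoplus_iQ_k(i/T)\Big).
\]
This is filtering and random modulation. Apply Lemma~\ref{lem:rmt} to $B_\cS$. By symmetry, all columns of one user have the same $\beta_c$. Since $m_k=f_kT+O(1)$ and $\psi(\beta_c)$ is bounded,
\[
\E L(B_\cS)\ge TJ_\cS(Q)-O(\sqrt T).
\]

The energy $Z=\sum_k\|U_k\|_\F^2$ has mean at most $PT$ and variance $O(1)$. When $Z>PT$, multiply all $U_k$ by $\sqrt{PT/Z}$. This reduces each $L(B_\cS)$ by at most $(\sum_km_k)(Z-PT)^+/(PT)$, whose mean is $O(1)$. Some feasible realization therefore has objective at least
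\[
T\sum_jw_jJ_{[j]}(Q)-O(\sqrt T)\ge T\mu\cdot R-O(\sqrt T).
\]
Thus $\sigma(\mu)\ge\mu\cdot R$ for every $\mu\ge0$. For a general channel, \eqref{eq:lip} shows that the samplers designed for a nearby step channel lose arbitrarily little. \hfill\IEEEQED

\section{Proofs of Proposition \ref{prop:det} and Theorem \ref{thm:sum}}\label{app:sum}

\subsection{The Dual Problem}

The map $\omega\mapsto\omega e^{1-\omega}$ is an increasing bijection of $[0,1]$. Let $\Omega$ be its inverse. For $s,y\ge0$,
\begin{equation}\label{eq:conj}
\sup_{\theta\ge0}\big\{\theta\log(1+s/\theta)-y\theta\big\}=s\,\Omega(e^{-y}).
\end{equation}
Indeed, let $s,y>0$ and put $\omega=\theta/(\theta+s)$. The concave objective is stationary when $\psi(\omega)=y$, that is, when $\omega=\Omega(e^{-y})$. Its value there is $s\omega$. The cases $s=0$ and $y=0$ are immediate.

Adding zero rows or columns changes neither side of \eqref{eq:det}, so let $B$ be $n\times n$. Slater's condition holds for the maximization in \eqref{eq:det}. By strong duality and \eqref{eq:conj}, it suffices to prove that for all $a_i,a'_c\ge0$,
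\begin{equation}\label{eq:dual}
L(B)\le\sum_{i,c}|B_{ic}|^2\,\Omega\big(e^{-a_i-a'_c}\big)+\sum_ia_i+\sum_ca'_c .
\end{equation}

\subsection{Matrix Convexity}

\begin{lem}\label{lem:omega}
The function $\Omega$ is operator monotone and operator convex on $[0,1]$.
\end{lem}

\begin{IEEEproof}
We recall the derivation of a known integral for the Lambert function \cite{KJC}. Lagrange inversion \cite{Cor} gives
\[
\Omega(x)=\sum_{r\ge1}\frac{r^{r-1}}{r!}\Big(\frac xe\Big)^r,\qquad0\le x\le1.
\]
Also $r^r/r!=\frac1{2\pi\mathrm j}\oint(e^z/z)^r\,\mathrm dz/z$. Deform the contour to $z=\phi\cot\phi+\mathrm j\phi$ with $|\phi|<\pi$. On this curve,
\[
\frac{e^{z-1}}{z}=\kappa(\phi):=\frac{\sin\phi}{\phi}\,e^{\phi\cot\phi-1},\qquad\frac{\mathrm dz}{z}=\mathrm j\,\mathrm d\phi+\mathrm d\log\frac{\phi}{\sin\phi}.
\]
The second differential contributes nothing, by symmetry. Hence $r^re^{-r}/r!=\frac1\pi\int_0^\pi\kappa(\phi)^r\dd\phi$, and summing the series gives
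\[
\Omega(x)=-\frac1\pi\int_0^\pi\log\big(1-\kappa(\phi)x\big)\dd\phi .
\]
Here $0<\kappa(\phi)<1$ on $(0,\pi)$. The logarithm is operator monotone and operator concave \cite{Bha}. So each function $-\log(1-\kappa x)$ is operator monotone and operator convex, and so is $\Omega$.
\end{IEEEproof}

For positive definite matrices, let $X\#X'=X^{1/2}(X^{-1/2}X'X^{-1/2})^{1/2}X^{1/2}$ be the geometric mean. It is symmetric in its arguments and is respected by unitary conjugation. It also satisfies \cite[Ch.~4]{Bha}
\begin{gather*}
X\#X'\preceq\tfrac12(X+X'),\qquad\det(X\#X')=\sqrt{\det X\det X'},\\
(X\otimes Y)\#(X'\otimes Y')=(X\#X')\otimes(Y\#Y').
\end{gather*}
See \cite{SH} for other uses of convexity with respect to this mean.

Let $\mathbf b\in\mathbb C^n\otimes\mathbb C^n$ have coordinates $B_{ic}$. For $0\prec X,Y\preceq I$ define
\[
\Phi(X,Y)=\mathbf b^*\,\Omega(X\otimes Y)\,\mathbf b-\log\det X-\log\det Y .
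\]
By Lemma~\ref{lem:omega} and the properties above,
\[
\Omega\big((X\#X')\otimes(Y\#Y')\big)\preceq\Omega\Big(\frac{X\otimes Y+X'\otimes Y'}2\Big)\preceq\frac{\Omega(X\otimes Y)+\Omega(X'\otimes Y')}2 .
\]
Both geometric means are again bounded by $I$, and therefore
\begin{equation}\label{eq:gconv}
\Phi(X\#X',Y\#Y')\le\tfrac12\big(\Phi(X,Y)+\Phi(X',Y')\big).
\end{equation}

\subsection{Symmetrization}

Start from $X=\operatorname{diag}(e^{-a_i})$ and $Y=\operatorname{diag}(e^{-a'_c})$. Then $\Phi(X,Y)$ is the right side of \eqref{eq:dual}. The singular value decomposition gives $\mathbf b=\sum_ls_l\,u_l\otimes v_l$, where $s_l$ are the singular values of $B$, and $(u_l)$ and $(v_l)$ are orthonormal bases.

Consider the reflections $O_l=I-2u_lu_l^*$ and $O'_l=I-2v_lv_l^*$. The matrix $O_l\otimes O'_l$ fixes $\mathbf b$, so $\Phi(O_lXO_l,O'_lYO'_l)=\Phi(X,Y)$. For $l=1,\dots,n$ in turn, make the replacement
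\[
(X,Y)\ \longleftarrow\ \big(X\#(O_lXO_l),\ Y\#(O'_lYO'_l)\big).
\]
By \eqref{eq:gconv}, $\Phi$ does not increase. The new $X$ commutes with $O_l$, because the geometric mean is symmetric. It still commutes with the earlier reflections, because the reflections commute with each other. The same holds for $Y$.

After $n$ steps, $X=\sum_l\xi_lu_lu_l^*$ and $Y=\sum_l\xi'_lv_lv_l^*$ with $\xi_l,\xi'_l\in(0,1]$. Put $y_l=-\log(\xi_l\xi'_l)\ge0$. Taking $\theta=1$ in \eqref{eq:conj} gives
\[
\Phi(X,Y)=\sum_l\big(s_l^2\,\Omega(e^{-y_l})+y_l\big)\ge\sum_l\log(1+s_l^2)=L(B).
\]
This proves \eqref{eq:dual} and Proposition~\ref{prop:det}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:sum}}

Achievability follows from $\sigma^{\rm af}\le\sigma$. For the converse, continuity lets us work in the tone model of a step channel. Apply Proposition~\ref{prop:det} to $B=[D_1^*U_1,\dots,D_K^*U_K]$, and let $\theta$ attain the maximum.

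Let $\bar\theta_{ik}$ be the sum of $\theta_{ic}$ over the columns $c$ of user $k$. Let $p_{ik}$ be the squared norm of row $i$ of $U_k$. The function $\theta\log(1+s/\theta)$ is concave and homogeneous in $(\theta,s)$, and hence superadditive. So
\[
L(B)\le\sum_{i,k}\bar\theta_{ik}\log\Big(1+\frac{g_k(i/T)\,p_{ik}}{\bar\theta_{ik}}\Big),\qquad\sum_k\bar\theta_{ik}\le1,\qquad\sum_i\bar\theta_{ik}\le m_k .
\]
Give user $k$ a fraction $\bar\theta_{ik}$ of the $i$th cell, with power density $p_{ik}/\bar\theta_{ik}$ when this fraction is positive. The resulting sets can be taken disjoint. They have measures at most $m_k/T\le f_k$, and they use power at most $P$. Their sum rate is at least $L(B)/T$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:prop}}\label{app:prop}

The region in the theorem is convex and closed under decreasing coordinates. Let $\Lambda(\mu)$ be the supremum of $\sum_k\mu_k\int x_k\dd z/z$ under \eqref{eq:lp}. We must show that $\sigma=\Lambda$.

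\subsection{Reduction to Step Channels}

Let $g'$ be another spectrum, with bandwidth function $W'$. The layer-cake formula gives $\int|W-W'|\dd z/z^2\le\|g-g'\|_1$. Given $x$ feasible for $g$, scale it down at each level until it is feasible for $g'$. The amount removed at level $z$ is at most $\min\{\sum_kx_k,|W-W'|\}$. By the Cauchy--Schwarz inequality, the total rate lost is at most
\[
\Big(\int\sum_kx_k\dd z\Big)^{1/2}\Big(\int\frac{|W-W'|}{z^2}\dd z\Big)^{1/2}\le\big(P\max_kc_k\,\|g-g'\|_1\big)^{1/2}.
\]
So $\Lambda$ is finite and continuous in $g$. Approximate $\sqrt g$ and the phases of the $H_k$ by step functions. We may then assume a step channel with $g\not\equiv0$ and use the tone model. The phases can be absorbed into the $U_k$, and tones with zero gain can be deleted.

\subsection{Converse}

Put $Z_0=\operatorname{diag}(1/g(i/T))$ and $Z_j=Z_{j-1}+c_jU_jU_j^*$. The objective in the tone model is
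\begin{equation}\label{eq:tele}
\sum_jw_j\log\frac{\det Z_j}{\det Z_0}=\sum_j\mu_j\log\frac{\det Z_j}{\det Z_{j-1}} .
\end{equation}
Let $\nu_j(z)$ count the eigenvalues of $Z_j$ that are at most $z$. Then $\nu_0=TW$. Since $Z_j-Z_{j-1}$ is positive semidefinite of rank at most $m_j$, interlacing gives $0\le\nu_{j-1}-\nu_j\le m_j$. Moreover,
\begin{equation}\label{eq:shift}
\int(\nu_{j-1}-\nu_j)\dd z=c_j\|U_j\|_\F^2,\qquad\int(\nu_{j-1}-\nu_j)\frac{\mathrm dz}z=\log\frac{\det Z_j}{\det Z_{j-1}} .
\end{equation}
Thus $x_j=(\nu_{j-1}-\nu_j)/T$ satisfies \eqref{eq:lp}, and $\sigma\le\Lambda$.

\subsection{The Optimal Allocation Is Monotone}

Both support functions are continuous in $\mu$, so assume $\mu_1>\dots>\mu_K>0$. Add an idle user $K+1$ with utility zero and no cap. At each level $z$, serve the $K+1$ users in decreasing order of the utilities \eqref{eq:util}, breaking ties in favor of the smaller index. Each takes as much of the remaining supply $W(z)$ as its cap permits. The resulting $x(z)$ maximizes $\sum_ku_k(z)x_k(z)$.

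For fixed $\lambda$, ties occur at finitely many levels. By dominated convergence, the power used is continuous in $\lambda$. It vanishes for large $\lambda$ and tends to infinity as $\lambda\to0$. Choose $\lambda$ so that it equals $P$. Then $x$ attains $\Lambda(\mu)$, and $x_1,\dots,x_K$ are supported in a compact interval $\mathcal I\subset(0,\infty)$.

We claim that each function
\[
W_j(z)=W(z)-\sum_{k\le j}x_k(z)=\sum_{k=j+1}^{K+1}x_k(z),\qquad0\le j\le K,
\]
is nondecreasing. For $k<l$, the difference $u_k-u_l$ is strictly decreasing in $z$. So once $l$ is served before $k$, it remains so at all higher levels.

Let $z<z'$, and pass from the allocation at $z$ to that at $z'$ in two stages. First raise the supply from $W(z)$ to $W(z')$, keeping the order fixed. No share decreases. Then repeatedly swap two adjacent users that are in the wrong order for $z'$. Each swap moves a larger index ahead of a smaller one. It preserves all other shares and the sum of these two, and it does not decrease the share of the larger index. Neither stage decreases $W_j$, which proves the claim.

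\subsection{Construction of the Samplers}

Fix $\epsilon\in(0,1)$ and define
\[
\nu_j(z)=\big\lceil T\big((1-\epsilon)W_j(z)+\epsilon W(z)\big)\big\rceil .
\]
These functions are integer-valued and nondecreasing. We have $\nu_0=TW$, and $\nu_j=\nu_0$ outside $\mathcal I$. So, apart from its values at jumps, each $\nu_j$ is the counting function of a positive spectrum of the same size as that of $Z_0$. Also,
\[
\big|\nu_{j-1}-\nu_j-(1-\epsilon)Tx_j\big|\le1 ,
\]
and hence $0\le\nu_{j-1}-\nu_j\le m_j$ for large $T$.

We use the converse of the interlacing theorem \cite[Sec.~4.3]{HJ}. It states that if a Hermitian matrix $Z$ has counting function $\nu$, and $\nu'$ is a counting function of the same size with $0\le\nu-\nu'\le1$, then some $Z+uu^*$ has counting function $\nu'$. Apply it successively to the functions $\max(\nu_{j-1}-r,\nu_j)$ for $r=1,\dots,m_j$. This produces $U_j$ with $m_j$ columns such that $Z_j$ has counting function $\nu_j$.

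By \eqref{eq:shift}, the total energy is $(1-\epsilon)PT+O(1)$, which is at most $PT$ for large $T$. The objective \eqref{eq:tele} is $(1-\epsilon)T\Lambda(\mu)+O(1)$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\sigma\ge\Lambda$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:mac}}\label{app:mac}

By continuity, we work in the tone model of a step channel.

\subsection{Sum Rates}

The rate $\Gamma(\cS)$ is achievable because $\sigma^{\rm af}\le\sigma$. For the converse, let $B=[D_kU_k]_{k\in\cS}$, and let $p_{ik}$ be the squared norm of row $i$ of $U_k$. Row $i$ of $B$ has squared norm $s_i=\sum_{k\in\cS}g_k(i/T)p_{ik}$.

Let the columns of $E$ be an orthonormal basis of the range of $(VB)^*$. There are at most $m$ of them, and $L(VB)=L(VBE)\le L(BE)$. The rows of $BE$ have squared norms at most $s_i$. Proposition~\ref{prop:det} and superadditivity give
\[
L(VB)\le\sum_i\theta_i\log(1+s_i/\theta_i)\qquad\text{for some }\theta_i\in[0,1]\text{ with }\sum_i\theta_i\le m .
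\]
Whenever $\theta_is_i>0$, divide a fraction $\theta_i$ of the $i$th cell among the users in proportion to $g_k(i/T)p_{ik}$. Let user $k$ spread power $p_{ik}/T$ over its part. Every nonempty part then has SNR $s_i/\theta_i$. Hence $L(VB)\le T\,\Gamma(\cS)$.

\subsection{The Region}

Fix $\mu$. For each $j\in[K]$, choose a sampler $V_j$ and input covariances $Q_k^{(j)}$ that maximize the sum rate of the users in $[j]$. With $\Sigma^{(j)}=\sum_{k\le j}D_kQ_k^{(j)}D_k^*$, we have
\[
\log\det(I+V_j\Sigma^{(j)}V_j^*)=T\,\Gamma([j])+o(T).
\]
Let $\zeta_1,\dots,\zeta_K$ be independent and uniform on the unit circle. Define
\[
\tilde V=\sum_j2^{-j/2}\zeta_jV_j,\qquad Q_k=\sum_j2^{-j}Q_k^{(j)} .
\]
These covariances meet the power constraints, and $\Sigma_j:=\sum_{k\le j}D_kQ_kD_k^*\succeq2^{-j}\Sigma^{(j)}$.

Let $\Sigma\succeq0$. By the Cauchy--Binet formula, $\det(\tilde V(I+\Sigma)\tilde V^*)$ is a sum of squared moduli of polynomials in $\zeta$. Its logarithm is therefore plurisubharmonic. Averaging over all phases other than $\zeta_j$ gives
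\begin{equation}\label{eq:psh}
\E\log\det\big(\tilde V(I+\Sigma)\tilde V^*\big)\ge\log\det(I+V_j\Sigma V_j^*)-jm\log2 .
\end{equation}
The case $\Sigma=0$ shows that $\tilde V$ has full row rank almost surely. Also $\E\tilde V\tilde V^*\preceq I$, so $\E\log\det(\tilde V\tilde V^*)\le0$ by concavity.

The sampler $V=(\tilde V\tilde V^*)^{-1/2}\tilde V$ has orthonormal rows. Applying \eqref{eq:psh} with $\Sigma=\Sigma_j$, we obtain
\begin{align*}
\E\log\det(I+V\Sigma_jV^*)&\ge\log\det\big(I+2^{-j}V_j\Sigma^{(j)}V_j^*\big)-jm\log2\\
&\ge T\,\Gamma([j])-2jm\log2-o(T).
\end{align*}
Multiply by $w_j$, sum over $j$, and use $\sum_jjw_j=\sum_k\mu_k$. This gives
\[
\sigma(\mu)\ge\sum_jw_j\Gamma([j])-2f_s\log2\sum_k\mu_k .
\]
Both sides are continuous in $H$, so the inequality holds for all channels. If $R(\cS)\le\Gamma(\cS)$ for all $\cS$, its right side is at least $\sum_k\mu_k(R_k-2f_s\log2)$. The theorem follows from \eqref{eq:plus}. \hfill\IEEEQED

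\end{document}
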